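# Non-Compete Pacts in Multiplayer General Lotto Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Rivals who pursue the same prizes sometimes agree to stay out of one another's way. Can such an agreement always be made to reward everyone who signs it? We study this question in the General Lotto game with $n\ge3$ agents, arbitrary budgets, and divisible common-value battlefields that are initially contested by everyone. In a *non-compete pact*, the members of a coalition publicly commit to withdraw from specified battlefields, and no budget changes hands. Agents are assumed to treat alike the battlefields that a pact does not distinguish. We show that for every budget vector, every coalition with at least two members and at least one outsider has a pact under which each member is strictly better off in every equilibrium. We also show that merging budgets never lowers a coalition's total payoff. Finally, if blocs share payoffs in proportion to budgets and deviators expect the worst, every stable structure has exactly two blocs, and the larger one holds one of the attainable budget shares adjacent to two thirds.

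## 1. Introduction

Many alliances consist only of a promise not to compete. Parties stand down for one another in selected districts, firms divide a market into territories, and armies assign each other separate theaters. Such promises need no common treasury, and compliance is easy to observe. They are also costly: each signatory gives up prizes it might have won, and outsiders can redirect their resources toward whichever member is most exposed.

Game theory gives reasons to doubt that alliances pay. Cournot firms can lose by merging [15], and allies in a contest can do worse together than apart [5]. The latter observation is known as the alliance formation puzzle. Its resolutions include bid caps of intermediate size [9] and complementary efforts [8].

For Colonel Blotto and General Lotto games, the standard model of alliances is due to Kovenock and Roberson [10]. Two players face one adversary on disjoint sets of battlefields, and in some games a budget transfer helps both players. Shah and Marden [16] introduced battlefield transfers and asked for a way of forming alliances that always rewards every member. They proved that transferring battlefields and budgets together does so in almost all games. They later showed that battlefield transfers alone succeed only in a limited region [17]. Other work treats concessions [3], lossy transfers [18], uncertain budgets [6], and budget transfers in networks of bilateral contests [4].

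In the model of [10], the allies have separate battlefields from the outset. We begin one step earlier, with the multiplayer game in which everyone contests everything [2, 12, 13]. Consider three parties that campaign in every district. Parties 1 and 2 waste money whenever both campaign heavily in the same place, so they might divide the districts between them. Party 3, however, may then concentrate on one of them, who can end up worse off than before. With more parties, the outsiders also compete among themselves, and their response need not be unique. We therefore ask:

> Can every coalition make all of its members better off, whichever equilibrium follows, just by agreeing on where each will not compete?

Theorem 1 shows that it can, for all budgets and every coalition with at least two members and one outsider. The pact is public and binding, and it may leave some battlefields shared or vacated. As in Myerson's model [13], agents treat undistinguished battlefields alike, both with and without the pact. Theorem 2 shows that the game has no merger paradox. Theorem 3 identifies the stable alliance structures under proportional sharing and pessimistic expectations. The main tool is a system of weights that measures how each agent's budget affects the advantage of the richest agent.

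## 2. Model

We first recall the game without alliances and then introduce pacts.

### 2.1 Standard General Lotto Game

The agents in $N=\{1,\dots,n\}$ have budgets $X_i>0$, and we write $X_S=\sum_{i\in S}X_i$. The battlefields are arbitrarily divisible and have total value 1. Each agent chooses a distribution on $[0,\infty)$ with mean at most $X_i$, from which its bid on each battlefield is drawn. Agents draw independently, the highest bid wins, and ties are split equally. We call this the *open game*.

With two agents and $X_1\ge X_2$, the equilibrium payoffs are [11]

$$u_1=1-\frac{X_2}{2X_1},\qquad u_2=\frac{X_2}{2X_1}.\tag{1}$$

For general $n$, Liu et al. [12] prove that an equilibrium exists, describe its supports, and prove uniqueness when the largest budget is tied. Proposition 1 below confirms that the equilibrium payoffs are always unique. We denote them by $u_i^0$.

### 2.2 General Lotto Game with a Pact

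**Stage 0.** The budgets and a coalition $S$ are publicly known. We call the members of $S$ *players* and the members of $O=N\setminus S$ *adversaries*. Every agent maximizes its own payoff.

**Stage 1.** The players announce a binding *pact*. It partitions the battlefields into finitely many *zones* $z$ with values $\phi_z>0$, and it states which players withdraw from each zone. Every player stays in at least one zone, the adversaries stay in all zones, and every zone retains at least two agents. Budgets do not change.

**Stage 2.** Each agent $i$ simultaneously chooses one bid distribution for each zone in which it stays. If the mean bid in zone $z$ is $m_{i,z}$, then $i$ *spends* $\phi_zm_{i,z}$ there. Its total spending may not exceed $X_i$. Its payoff $u_i$ is the expected value that it wins.

A pact is *mutually beneficial* if the Stage 2 game has a Nash equilibrium and every Nash equilibrium satisfies

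$$u_i>u_i^0\qquad\text{for all }i\in S.$$

The use of one distribution per zone is a substantive assumption. Three or more agents who condition on the identities of individual battlefields can reach additional equilibria [12], in which they coordinate tacitly. Our model admits such coordination only through the zones of a pact.

### 2.3 Numerical Example

Suppose that Players 1 and 2 and a single adversary each have budget 1, so that each receives $1/3$ in the open game. Let the players split the battlefields into exclusive zones of values $\phi_1\ge\phi_2$. There is then an equilibrium in which the adversary spends everything against Player 1. The players receive $\phi_1/2$ and $\phi_2$, which cannot both exceed $1/3$. Thus, no clean division is mutually beneficial, even in this symmetric game.

## 3. Results

Our main result is that a suitable pact nevertheless always exists.

**Theorem 1.** *In the game of Section 2.2, for every $n\ge3$, every vector of positive budgets, and every coalition $S$ with $2\le|S|\le n-1$, there is a mutually beneficial pact.*

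The conclusion depends on the highest bid winning. If battlefields were awarded with probabilities proportional to bids, the open game would give each agent its share of the total budget. Under any pact, an adversary could still secure that share by spending in proportion to everyone else's total spending. No coalition could then gain.

The second result concerns coalitions that pool their budgets.

**Theorem 2.** *Let $2\le|S|\le n-1$, and replace $S$ in the open game by one agent with budget $X_S$. That agent's payoff is at least $\sum_{i\in S}u_i^0$. Equality holds if and only if two adversaries share the largest budget of the merged game.*

For the third result, normalize $X_N=1$ and partition the agents into *blocs*. Each bloc acts as one agent in the open game and shares its payoff in proportion to its members' budgets. A partition is *stable* if no set of agents can form a bloc that pays each of them strictly more, however the remaining agents are partitioned. This is the $\alpha$-stability notion of Hart and Kurz [7], with deviators forming a single bloc.

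**Theorem 3.** *Let $n\ge3$ and $X_N=1$. Under proportional sharing, the stable partitions are exactly the partitions $\{S,N\setminus S\}$ in which $S$ maximizes*

$$g(X_S)=\frac{3X_S-1}{2X_S^2}$$

*among coalitions with $X_S>1/2$.*

The function $g$ increases up to $2/3$ and decreases afterward. Hence, if no budget exceeds $\eta$, the larger bloc's share is within $\eta$ of two thirds. This contrasts with the minimal winning coalitions of Riker's size principle [14].

We first analyze a single zone, then the open game, and then prove the three theorems.

### 3.1 Equilibria Within a Zone

We use the usual reduction to all-pay auctions [11, 12]. An agent's best-response problem is linear, with one constraint that can be satisfied strictly. A profile is therefore an equilibrium exactly when each agent $j$ has a multiplier $\lambda_j\ge0$ such that:

- in each of its zones, $j$ maximizes its winning probability minus $\lambda_j$ times its mean bid;
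- $j$ respects its budget, and spends all of it if $\lambda_j>0$.

We call $v_j=1/\lambda_j\in(0,\infty]$ the *strength* of $j$. An agent of infinite strength wins all of its zones with probability one, and the other agents in those zones bid zero. Every agent has a positive equilibrium payoff, since it can bid very high with small probability. Hence an agent who stays in all zones has finite strength.

Fix a zone. Let $H\ge\tau$ be its two highest strengths, and put $a=1-\tau/H$ and $s=1-a$. If $H>\tau$, we call the strongest agent the *leader* of the zone.

For $H<\infty$, play in the zone is an equilibrium of the all-pay auction with valuations $v_j$. Baye, Kovenock, and de Vries [1, Theorems 1–3] determined all such equilibria. In our notation, they are exactly the following profiles. Choose an agent $\ell$ of strength $H$. Give the other agents *cutoffs* $c_j\in[0,1]$ with $\prod_jc_j=a$, where $c_j=1$ if $v_j<\tau$. Define

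$$G(q)=\prod_{j\ne\ell}\max(q,c_j),\qquad x(q)=G(q)-a,\qquad M_j(c)=\int_{c_j}^1x(q)\,dq.$$

Agent $j\neq\ell$ draws $q$ uniformly from $[0,1]$, bids $Hx(q)$ if $q>c_j$, and bids zero otherwise. For $q>\min_jc_j$, agent $\ell$ bids at most $Hx(q)$ with probability $qx(q)/(sG(q))$.

Agent $\ell$ wins with probability $a+m_\ell/H$, and each other agent wins with probability $m_j/\tau$. These probabilities sum to one, so the mean bids satisfy

$$m_j=HM_j(c)\quad(j\ne\ell),\qquad \tau=Hs=m_\ell+\frac1s\sum_{j\ne\ell}m_j.\tag{2}$$

**Lemma 1.** *In each zone of an equilibrium, the following hold.*

*(a) Agents of strength below $\tau$ bid zero. An agent $j$ who is not a leader wins with probability $m_j/v_j$.*

*(b) A leader has strictly the largest mean bid. If there is no leader, the two largest mean bids are equal, and the mean bids sum to $\tau$.*

*(c) If $v_j<\infty$, then $m_j\le\tau/2$ and $m_j\le v_j^2/(2H)$.*

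*(d) If $j$ is not a leader, the other agents' mean bids sum to at least $v_j/2$.*

*(e) Suppose that exactly two agents have strength at least $\tau$, which we call a duel. The stronger has mean bid $\tau/2$ (at least $\tau/2$ if $H=\infty$), and the other has mean bid $\tau^2/(2H)$.*

*Proof.* Part (a) was noted above. It shows that a non-leader $j$ has zero surplus in the auction. The highest opposing bid is therefore below $y$ with probability at most $y/v_j$, so its mean is at least $v_j/2$. This proves (d). If $H=\infty$, only the leader bids, and the remaining parts follow.

Let $H<\infty$ and $y=Hx(q)$. At $y$, the distribution function of $j\ne\ell$ equals $\max(q,c_j)$. That of $\ell$ equals $q(1-a/G)/(1-a)$, which is less than $q$ when $a>0$ and $q<1$. When $a=0$, some cutoff is zero, and that agent has the same distribution as $\ell$. With (2), this proves (b).

The distribution function of $j\neq\ell$ is at least $G=a+y/H$. That of $\ell$ is $(q/G)(y/\tau)\ge y/\tau$. Integrating gives (c). In a duel, $G(q)=q$ above the one relevant cutoff, so both bounds are equalities. This gives (e). $\square$

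### 3.2 The Open Game

We now construct the weights. Fix cutoffs $c_j\in(0,1)$ with minimum $c_*$, and let

$$k(q)=|\{j:c_j<q\}|,\qquad Z(q)=qx(q).$$

Give weight $\omega_j=1$ to the agents with cutoff $c_*$. Then, in increasing order of cutoffs, set $\omega_j=\omega(c_j)$, where

$$\Omega(q)=\sum_{c_j<q}\omega_j,\qquad\omega(q)=\frac1{Z(q)}\int_0^q\Omega G\quad(q>c_*).$$

Finally, define

$$B(q)=\int_0^q\Omega,\qquad C(q)=\int_0^q\Omega x,\qquad U(q)=\int_0^qkx,\qquad W=B-\frac{\omega Z}{G}.$$

Note that $C(1)=\sum_j\omega_jM_j(c)$ and $U(1)=\sum_jM_j(c)$.

**Lemma 2.** *The weights have the following properties.*

*(a) Every $\omega_j$ exceeds $\omega(1)>0$, and $c_j<c_l$ implies $\omega_j>\omega_l$.*

*(b) At $q=1$, we have $B=W+\omega s$, $C=\omega s^2-aW$, $CU<s^2W$, and $sW\le BU$.*

*(c) At the point $c$, we have $\sum_j\omega_j\,dM_j=B(1)\,ds$.*

*(d) If cutoffs $\tilde c_j\in(0,1]$ have the same product as the $c_j$, then $\sum_j\omega_jM_j(\tilde c)\le C(1)$. The inequality is strict if some $\tilde c_j=1$.*

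*Proof.* Between cutoffs, $qG'=kG$ and $Z'=x+kG$. For $q>c_*$,

$$C=\omega Z-aB=Z(\Omega-k\omega).\tag{3}$$

The first equality follows from the definitions. For the second, the last expression tends to zero at $c_*$ and has derivative $\Omega x$ between cutoffs. It is continuous at the other cutoffs because $\omega_j=\omega(c_j)$.

Differentiating $\omega Z=\int_0^q\Omega G$ and using (3) gives

$$\omega'=-\frac{aGW}{Z^2},\qquad W'=\frac{\omega kx}{G}.\tag{4}$$

(a) As $q\downarrow c_*$, we have $W\to0$ and $\omega\to1$. By (4), $W$ is positive and $\omega$ is strictly decreasing.

(b) At $q=1$ we have $G=1$ and $Z=s$, which gives the two identities. They imply $C<\omega s^2$. By (4), $W(1)\ge\omega(1)U(1)$. Hence $CU<s^2W$.

For the last inequality, observe that

$$(xZ/G)'=2kx-(k-1)x^2/G\ge(k+1)x.$$

Since $k/(k+1)$ is nondecreasing in $q$, integration gives $(k+1)GU\le kxZ$. Now substitute $\omega=G(B-W)/Z$ and, from (3), $\Omega=(k+1)\omega-aB/Z$. We obtain

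$$\left(\frac{BU}{Z}-W\right)'=\frac{W}{Z^2}\bigl(kxZ-(k+1)GU\bigr)\ge0.$$

The function $BU/Z-W$ is continuous and tends to zero at $c_*$, so it is nonnegative at 1.

(c) First hold the constant $a$ in the integrand of $M_j$ fixed. Then $c_l\,\partial M_j/\partial c_l$ equals $-Z(c_l)$ if $j=l$, equals $\int_{c_j}^{c_l}G$ if $c_j<c_l$, and is zero otherwise. These derivatives are continuous in $c$. Their weighted sum over $j$ is

$$\int_0^{c_l}\Omega G-\omega_lZ(c_l)=0.$$

The remaining dependence, through $a$, contributes $-\sum_j\omega_j(1-c_j)\,da=B(1)\,ds$.

(d) Define $\psi$ on $[a,1]$ by $\psi(G(q))=C(q)/q$ for $q\ge c_*$. By (3) and the monotonicity of $\omega$,

$$\psi(G)=x\sum_j(\omega_j-\omega)_+.$$

Differentiating $q\psi(G)=C$ gives $G\psi'(G)=\omega x$.

Let $\tilde G,\tilde x,\tilde k$ correspond to $\tilde c$. For $q>\min_j\tilde c_j$, put $y(q)=\omega(\hat q)$, where $G(\hat q)=\tilde G(q)$. Except at finitely many points,

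$$\bigl(q\psi(\tilde G)\bigr)'=\tilde x\Bigl(\sum_j(\omega_j-y)_++\tilde ky\Bigr)\ge\tilde x\sum_{\tilde c_j<q}\omega_j.$$

Integrating from $\min_j\tilde c_j$ to 1 proves the inequality. If $\tilde c_i=1$, then $i$ is missing from the last sum, although $\omega_i>y(q)$ near $q=1$. The inequality is then strict. $\square$

**Proposition 1.** *The open game with $n\ge2$ agents has an equilibrium, and its equilibrium payoffs are unique. Let $\ell$ be a richest agent, let $T$ be the second-highest strength, and define the premium $P=T-X_N$. Then*

$$u_\ell^0=\frac{X_\ell+P}{T},\qquad u_j^0=\frac{X_j}{T}\quad(j\ne\ell).$$

*If the largest budget is tied, then $P=0$. Otherwise $P>0$, the parameters $T$ and $a$ depend continuously on the budgets, and:*

*(a) $P$ strictly increases when $X_\ell$ increases, and when another agent is removed, provided that two agents remain;*

*(b) $P$ strictly decreases when two other agents merge into one whose budget is at most $X_\ell$.*

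*In all cases, with the budgets sorted in decreasing order,*

$$T\le2X_{(1)}+\sum_{j\ge3}X_{(j)}.\tag{5}$$

*Proof.* Every agent has finite strength and spends its whole budget. The payoff formulas follow from Lemma 1(a). By Lemma 1(b), there is a leader exactly when the largest budget is unique, and otherwise $T=X_N$.

Let $\mathcal D$ be the cone of positive budget vectors in which $\ell$ is strictly richest, and write $Y=X_N-X_\ell$. By (2), the equilibria for $X\in\mathcal D$ correspond to the solutions $(H,c)\in(0,\infty)\times(0,1)^{n-1}$ of

$$X_j=HM_j(c)\quad(j\ne\ell),\qquad T=Hs=X_\ell+Y/s.\tag{6}$$

In particular, $P=Ya/s>0$. These equations define a continuously differentiable map $\Phi:(H,c)\mapsto X\in\mathcal D$.

*Compactness.* Lemma 1(c) and (d) give $2X_\ell\le T\le2X_N$, and hence

$$\frac{Y}{2X_N}\le s\le\frac{Y}{X_\ell}.\tag{7}$$

Suppose that points in the image of $\Phi$ converge to a vector $X$ with $Y>0$. A subsequence of their parameters then converges to some $(H,c)$ with $0<H<\infty$, $c\in[0,1]^{n-1}$, and $s>0$. The limit solves (6), so it is an equilibrium for $X$. Agents with zero budget have cutoff 1 and can be ignored. If $X\in\mathcal D$, the limiting cutoffs lie in $(0,1)$, so $\Phi$ is proper.

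*The differential.* Evaluate $B,C,U,W$ at 1, and put $\kappa=W/U$. Differentiating (6), with $Y=HU$ and Lemma 2(c), gives

$$\sum_j\omega_j\,dX_j=\frac Cs\,dT+\Bigl(B-\frac Cs\Bigr)H\,ds,\qquad H\,ds=\frac sU\,(dY-s\,dT+s\,dX_\ell).\tag{8}$$

By Lemma 2(b), $Bs-C=W$. Eliminating $ds$ and substituting $dT=dP+dX_\ell+dY$ yields

$$\Bigl(\kappa s-\frac Cs\Bigr)dP=\frac Cs\,dX_\ell-\sum_{j\ne\ell}(\omega_j-\theta)\,dX_j,\qquad\theta=\kappa a+\frac Cs.\tag{9}$$

The coefficient of $dP$ is positive by Lemma 2(b). The same lemma gives $\kappa\le B/s$, so

$$\theta\le\frac{aB+C}{s}=\omega(1)<\omega_j.$$

*Existence and uniqueness.* The definition of $M_j$ shows that $c_j<c_l$ if and only if $X_j>X_l$. Fix a nonempty set $R\subseteq N\setminus\{\ell\}$. Restrict $\Phi$ to the connected manifold on which exactly the agents in $R$ have the smallest cutoff. Its target is the convex subset of $\mathcal D$ on which exactly these agents have the second-largest budget. The two manifolds have the same dimension.

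The differential of this restriction is injective. Indeed, if $dX=0$, then (8) and (9) give $dT=ds=dH=0$, so every $dM_j=0$. Working downward from the largest cutoff, the derivatives computed in Lemma 2(c) give $dc_j=0$ for $j\notin R$. Then $ds=0$ gives the same for the common cutoff of $R$.

A proper local diffeomorphism from a connected manifold to a simply connected one is a diffeomorphism. Hence $\Phi$ is a bijection onto $\mathcal D$. The compactness argument now gives existence when the largest budget is tied. It also gives continuity of $T$ and $a$, including at limits where the largest budget is tied or some budgets vanish, provided that $Y>0$.

*Comparisons.* Along a segment in $\mathcal D$, the set $R$ changes finitely often, so (9) can be integrated piecewise. Raising $X_\ell$, or lowering another budget to zero, proves (a). For (b), move budget gradually from the poorer merging agent to the richer one. The recipient has the larger weight, so $P$ falls.

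With two agents, Lemma 1(e) gives $P=X_{(1)}-X_{(2)}$. By (a), this is an upper bound on $P$ in general, which proves (5). $\square$

### 3.3 Proof of Theorem 1

Let Player 1 be a richest player, let Player 2 be another player, and let $A$ be a richest adversary. Throughout, $T$ and $P$ refer to the original open game. Table 1 lists four cases that cover all budget vectors.

**Table 1.** The pact used in each case.

| Case | Condition | Pact |
|---|---|---|
| 1 | $A$ is strictly richer than every other agent | Player 1 leaves a small zone. |
| 2 | $X_1>X_A$ | Player 1 does all the fighting. |
| 3 | $X_A$ is tied for the largest budget, and there are several adversaries | The players vacate a zone, where the adversaries fight one another. |
| 4 | $X_1=X_A$, and $A$ is the only adversary | Players 1 and 2 keep a small shared zone. |

In a given equilibrium, let $V$ be the highest strength of an adversary. We use two observations.

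First, consider any set of at least two agents who stay in all zones. Each of them bids somewhere. By Lemma 1(a), all of them except possibly the strongest have the same strength.

Second, call a zone a *haven of density $b$* for player $i$ if its value is $X_i/b$, it contains no other player, and it is the only zone of player $i$. If $V<2b$, then $i$ wins its entire haven and nobody else spends there. For otherwise $i$ would have finite strength and mean bid $b>V/2\ge\tau/2$, contrary to Lemma 1(c). Conversely, if $i$ bids uniformly on $[0,2b]$, bidding zero is optimal there for every adversary of strength at most $2b$.

In Cases 2–4, the players in a set $K\subseteq S\setminus\{1\}$ receive havens of density $b$ slightly below $T$. Whenever $V<2b$, each of them obtains $X_i/b>u_i^0$. We write $\phi=1-X_K/b$ for the value outside these havens.

#### Case 1

Player 1 withdraws from a zone of value $\delta<1/2$, and nobody else withdraws. Choose $\delta$ so that $2\delta X_N$ is smaller than both $X_2$ and the gap between the two largest budgets.

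Consider any equilibrium, and let $v$ be the second-highest strength among the agents other than Player 1. Lemma 1(d), applied in the large zone, gives $v\le4X_N$. By Lemma 1(c), nobody spends more than $2\delta X_N$ in the small zone. Hence $A$ spends strictly the most in the large zone, and so leads it. Players 1 and 2 both spend there, so they have the same strength. By the first observation, every agent other than $A$ has strength $v$.

Both zones therefore have the parameter $a=1-v/V$, and every $j\ne A$ receives $X_j/v$. Put $Y=X_N-X_A$, and let $a_0$ be the parameter of the open game. Summing (2) over the zones and comparing with (6), we have

$$v=X_A+\frac Y{1-a},\qquad T=X_A+\frac Y{1-a_0}.$$

It suffices to show that $a<a_0$.

Suppose that $a\ge a_0$. By continuity and (7), there is a budget $\xi\ge X_A$ for $A$ at which the open game has parameter $a$. The strength of $A$ in that game is

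$$\hat H=\frac{\xi}{s}+\frac{Y}{s^2}\ge V.$$

Take the weights $\omega_j$ of that game. Let $c'$ and $c''$ be the cutoffs in the large and small zones, with $c_1''=1$ for the absent Player 1. Lemma 2(d) gives

$$\hat HC(1)=\sum_{j\ne A}\omega_jX_j=V\sum_{j\ne A}\omega_j\bigl((1-\delta)M_j(c')+\delta M_j(c'')\bigr)<VC(1).$$

This is a contradiction. Thus $v<T$, and every player gains.

To construct an equilibrium, take $(t,\alpha)$ in a small closed box around $(T,a_0)$. Let $A$ and Player 2 duel in the small zone with strengths $t/(1-\alpha)$ and $t$, while the others bid zero there. Solve the open game on the large zone with the remaining budgets, obtaining parameters $(t',\alpha')$.

The map $(t,\alpha)\mapsto(t',\alpha')$ is continuous, and it tends uniformly to the constant $(T,a_0)$ as $\delta\to0$. For small $\delta$, Brouwer's theorem gives a fixed point. At a fixed point the strengths agree across the zones, so the profile is an equilibrium.

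#### Case 2

Let $K=S\setminus\{1\}$. Player 1 is the only player in the remaining zone, whose value is $\phi$.

In any equilibrium, Player 1 leads its zone, because it either has infinite strength or spends more there than any adversary can. Applying Lemma 1(d) to a strongest adversary $j$ gives

$$V\le\frac{2(X_1+X_O-X_j)}{\phi}.$$

At $b=T$ we have $\phi=(X_1+P+X_O)/T$, so this bound is less than $2T$ for each $j$. Hence $V<2b$ when $b$ is close to $T$, and the havens are not attacked.

Play in the zone of Player 1 is therefore a rescaled equilibrium of the open game among $\{1\}\cup O$. Conversely, that equilibrium satisfies the same bound on $V$. It extends to an equilibrium under the pact when the players in $K$ bid uniformly in their havens.

Let $P'$ be the premium of the smaller game. If $P>0$, then $P'>P$ by Proposition 1(a). If $P=0$, then $P'>P$ because $X_1>X_A$. As $b\uparrow T$,

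$$u_1\to\frac{X_1+P+X_O}{T}\cdot\frac{X_1+P'}{X_1+P'+X_O}>\frac{X_1+P}{T}=u_1^0.$$

Every player therefore gains when $b$ is slightly below $T$.

#### Case 3

Here $T=X_N$. Let $A'$ be a richest adversary other than $A$, and put $D=X_A-X_{A'}$. Either $D=0$ or $X_1=X_A$, so $X_1>D$.

Let $K=S\setminus\{1\}$. Divide the remaining battlefields into a zone of value $\phi_1$, where Player 1 is the only player, and a *vacated* zone of value $\phi_0$, which contains no player. Set

$$V^*=\frac{2X_1+X_O-D}{\phi},\qquad\phi_1=\frac{2X_1}{V^*},\qquad\phi_0=\frac{X_O-D}{V^*}.$$

At $b=T$ we have $\phi=(X_1+X_O)/T$. Hence $V^*<2b$ when $b$ is close to $T$.

There is an equilibrium in which all adversaries have strength $V^*$. In the vacated zone, they play the open game with the budget of $A$ reduced to $X_{A'}$. Adversary $A$ spends its remaining $D$ in a duel with Player 1, whose strength is $V^*X_1/D$. If $D=0$, Player 1 bids uniformly on $[0,V^*]$ and is not attacked.

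We claim that in every equilibrium, $V\le V^*$ and the adversaries spend at most $D$ against Player 1. Let $v$ be the second-highest strength of an adversary. There are three possibilities.

*Suppose that $V=v$.* The vacated zone has no leader. By Lemma 1(b), $A$ spends at most $X_{A'}$ there, and total spending there is $\phi_0V\le X_O-D$. Thus $V\le V^*$. If equality holds, only $D$ is left for the other zones. If $V<V^*$, the zone of Player 1 is an unattacked haven of density $V^*/2$.

*Suppose that $V>v$ and $v<V^*$.* A player of finite strength has mean bid at least $V^*/2$, so its zone has $\tau\ge V^*>v$. A player of infinite strength is not attacked. All adversaries except the strongest therefore spend their entire budgets in the vacated zone.

The strongest adversary outspends each of them there. It must be $A$, and it has less than $D$ left. Since $X_1>D$, Player 1 leads its own zone. Lemma 1(d), applied to $A$ in that zone, gives $V\le2X_1/\phi_1=V^*$.

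*Suppose that $V>v\ge V^*$.* If Player 1 had strength at least $V$, its zone would be a duel costing it at least $\phi_1V/2>X_1$. So the strongest adversary leads that zone and spends more than $X_1>D$ there. It then spends less than $X_{A'}$ in the vacated zone, where it is the largest spender.

The agents who bid in the vacated zone play an equilibrium of the open game whose budgets are their mean bids. By (5),

$$\phi_0v<2X_{A'}+(X_O-X_A-X_{A'})=\phi_0V^*.$$

This contradicts $v\ge V^*$ and completes the proof of the claim.

It follows that the havens are not attacked. Player 1 can afford to bid uniformly on $[0,V^*]$, and by doing so it loses value at most $D/V^*$. In every equilibrium, therefore,

$$u_1\ge\frac{2X_1-D}{V^*}=\phi\,\frac{2X_1-D}{2X_1-D+X_O}.$$

Since $2X_1-D>X_1$, the right side exceeds $X_1/T=u_1^0$ at $b=T$. It still does so for $b$ slightly below $T$.

#### Case 4

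Again $T=X_N$. Normalize $X_1=X_A=1$, write $X_2=\beta\le1$, and let $K=S\setminus\{1,2\}$. Player $i\in\{1,2\}$ receives its own zone of value $\phi_i$, and the two players also share a zone of value $\sigma$. For $0<r<\beta/2$, set

$$\rho=1+\beta-2r>1,\qquad w^*=\rho V^*,\qquad\phi_i=\frac{2(X_i-r)}{V^*},\qquad\sigma=\frac{2r}{w^*}.$$

Here $V^*$ is determined by $\phi_1+\phi_2+\sigma=\phi$. As $r\to0$ and $b\uparrow T$,

$$V^*\to\frac{2T(1+\beta)}{2+\beta}<2T.$$

We may therefore choose $r$ and $b$ so that

$$V^*<2b,\qquad\sigma\Bigl(\frac1{\phi_1}+\frac\beta{\phi_2}\Bigr)<\beta.\tag{10}$$

Give $A$ strength $V^*$ and both players strength $w^*$, so that the three zones are duels. By Lemma 1(e), Player $i$ spends $\phi_iV^*/2+\sigma w^*/2=X_i$. Adversary $A$ spends $(\phi_1+\phi_2)(V^*)^2/(2w^*)=1$. With uniform bids in the havens, this is an equilibrium. In the same limit, its payoffs satisfy

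$$u_i=\phi_i\Bigl(1-\frac1{2\rho}\Bigr)+\frac\sigma2\to\frac{X_i}{T}\Bigl(1+\frac{\beta}{2(1+\beta)^2}\Bigr)>u_i^0.$$

It remains to show that every equilibrium has these strengths. Let $w_1,w_2$ be the players' strengths, and let $m_1,m_2$ be their mean bids in the shared zone.

*Step 1: $w_1>V$.* Suppose not. Then $A$ spends at least as much as Player 1 in zone 1, and so has at most $\sigma m_1$ left.

- If $w_2\le V$, then $A$ also spends at least $\beta-\sigma m_2$ in zone 2, so $\beta\le\sigma(m_1+m_2)$. By Lemma 1(c) and (e), $m_i\le w_i^2/(2V)\le X_i/\phi_i$. This contradicts (10).
- If $V<w_2<\infty$, then $A$ spends $\phi_2V^2/(2w_2)$ in zone 2, whereas $m_1\le V^2/(2w_2)$. Hence $\phi_2\le\sigma$, which contradicts (10).
- If $w_2=\infty$, then $m_1=0$, so $1\le\phi_1V/2$. Lemma 1(d) gives $\beta\ge(\phi_2+\sigma)V/2$. Thus $\beta\phi_1\ge\phi_2+\sigma$, which simplifies to $(1-\beta)\rho\ge1$. But $(1-\beta)\rho\le1-\beta^2<1$.

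*Step 2: $V\le V^*$.* Suppose that $\varepsilon=(V-V^*)/2>0$. Player 1 spends at least $\phi_1V/2$ in its own zone, so $\sigma m_1\le r-\phi_1\varepsilon$.

If $w_2<w_1$, then Player 2 spends its whole budget, and at most $\phi_2V/2$ of it in its own zone. This gives $\sigma m_2\ge r-\phi_2\varepsilon\ge\sigma m_1$. That is impossible, because Player 1 leads the shared zone.

Hence $V<w_1\le w_2$. Moreover, $w_1$ is finite, since the players share a zone. All three zones are duels, and the players' budget constraints give

$$2\phi_1\varepsilon=\sigma\Bigl(w^*-\frac{w_1^2}{w_2}\Bigr),\qquad2\phi_2\varepsilon\le\sigma(w^*-w_1).$$

The second relation is an equality unless $w_2=\infty$, in which case $1/w_2-1/w^*<0$. Multiplying the $i$th relation by $1/w_i-1/w^*$ and adding therefore yields

$$2\varepsilon\sum_{i=1}^2\phi_i\Bigl(\frac1{w_i}-\frac1{w^*}\Bigr)\ge\frac{\sigma(w^*-w_1)^2}{w^*}\Bigl(\frac1{w_1}+\frac1{w_2}\Bigr)\ge0.$$

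It follows that $A$ spends at least

$$\frac{V^2}{2}\Bigl(\frac{\phi_1}{w_1}+\frac{\phi_2}{w_2}\Bigr)\ge\frac{V^2(\phi_1+\phi_2)}{2w^*}>1,$$

which exceeds its budget.

*Step 3: the strengths are $V^*,w^*,w^*$.* By Step 2, the havens are not attacked. If $w_i$ is finite, Player $i$ spends at most $\phi_iV^*/2$ in its own zone. Then $m_i\ge w^*/2$, and Lemma 1(c) gives $w_i\ge w^*$. Thus $w_1,w_2\ge w^*>V$, and $A$ spends only in zones 1 and 2. Its budget equation reads

$$1=\frac{V^2}{2}\Bigl(\frac{\phi_1}{w_1}+\frac{\phi_2}{w_2}\Bigr)\le\frac{(V^*)^2(\phi_1+\phi_2)}{2w^*}=1.$$

Equality forces $V=V^*$ and $w_1=w_2=w^*$. This settles the last case and proves Theorem 1. $\square$

The pact in Case 1 needs no enforcement. Player 1 has the second-highest strength, so bidding zero in the small zone would remain optimal if it were allowed to return.

### 3.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Suppose first that a player is the unique richest agent. The coalition receives $(X_S+P)/(X_N+P)$. Removing the other players and adding their budgets to the richest one strictly raises $P$, by Proposition 1(a). It therefore strictly raises this payoff.

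Suppose next that $A$ is the unique richest agent. The coalition receives $X_S/(X_N+P)$ with $P>0$. If $X_S\ge X_A$, the merged agent receives at least $X_S/X_N$. If $X_S<X_A$, merging the players one at a time strictly lowers $P$, by Proposition 1(b). In both situations the gain is strict.

Finally, suppose that the largest budget is tied, so the coalition receives $X_S/X_N$. If $X_S>X_A$, the merged agent has a positive premium and receives more. If $X_S\le X_A$, the tie must be between adversaries. It survives the merger, and the payoff is unchanged. $\square$

The joint transfers of [16] can distribute the merged payoff in any positive shares $p_i$. Give player $i$ an exclusive zone of value $p_i$ and the budget $p_iX_S$. Repeating the equilibrium of the merged game in every zone is then an equilibrium, though possibly not the only one. The proportional shares $p_i=X_i/X_S$ require no budget transfer.

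*Proof of Theorem 3.* Call an agent's payoff per unit of budget its *return*. A bloc with budget $t$ faces a highest opposing bid whose mean is at most $1-t$. It can therefore secure its two-agent payoff (1), and it receives exactly that payoff if all other agents merge. Its guaranteed return is $g(t)$ for $t>1/2$, and $1/(2(1-t))\le1$ for $t\le1/2$.

We have $g(t)>1$ for $1/2<t<1$. Since $n\ge3$, omitting the poorest agent gives a coalition in this range. Hence a maximizer $S^*$ has $g^*=g(X_{S^*})>1$.

The partition $\{S^*,N\setminus S^*\}$ is stable. No deviation can guarantee a member of $S^*$ a return above $g^*$. A subset of $N\setminus S^*$ can guarantee at most $1/(2X_{S^*})$, which its members already receive.

Conversely, consider a stable partition. If it has only one bloc, or if the largest bloc budget is tied, then all returns equal 1 and $S^*$ deviates. So there is a unique largest bloc $S\ne N$, and all other blocs have a common return. If there are at least two other blocs, Theorem 2 shows that their union guarantees a strictly higher return. Hence the partition is $\{S,N\setminus S\}$. If $g(X_S)<g^*$, then every return is below $g^*$, and $S^*$ deviates. $\square$

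### 3.5 Numerical Example Revisited

The game with three unit budgets belongs to Case 4. The choice $r=1/4$ gives each player an exclusive zone of value $0.45$ and leaves a shared zone of value $0.1$. There are no havens, and the second inequality in (10) holds. In every equilibrium, each player receives $0.35$ and the adversary receives $0.3$.

The shared zone is what the clean divisions of Section 2.3 lacked. The players' competition in that zone forces their strengths to be equal, which in turn forces the adversary to divide its budget evenly. By continuing to compete on a tenth of the battlefields, the allies ensure that neither of them bears the whole attack.

## 4. Conclusion

We studied General Lotto games in which all agents initially contest all battlefields and use one bid distribution per zone. For all budgets, every coalition with at least two members and one outsider has a non-compete pact that strictly rewards each member in every equilibrium. Mergers never lower a coalition's payoff. Under proportional sharing and pessimistic expectations, every stable structure has two blocs, and the most profitable size for the larger one is two thirds of the total budget.

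Our pacts are designed to guarantee a gain, and that gain can be small. Finding the pact with the largest guaranteed gain is a natural next problem. Other open directions are budgets that must be met with certainty, agents who value the battlefields differently, and adversaries who answer with pacts of their own.
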